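\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\cG{\mathcal G}
\def\cU{\mathcal U}
\def\cE{\mathcal E}
\newtheorem{nt}{Notation}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\centerline{\bf Three Failures Characterize the Exponential Law and Two Do Not:}
\centerline{\bf a Solution of Dufour's Problem}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that only the $r$ smallest of $n$ independent lifetimes are observed. Dufour conjectured in 1982 that the distribution of their ratios characterizes the exponential law. This is known for $r\ge5$ and for complete samples of size at least 3, and it fails for $r=n=2$. We settle all the other cases. The conjecture is true for $n\ge r\ge3$ without any regularity conditions. More generally, the spacings between the three smallest observations determine up to a shift any law from a wide analytic class, which contains the normal, logistic and log-gamma laws. For $r=2$ the conjecture is false for every $n$. The counterexamples for $n\ge3$ may be taken arbitrarily close to the exponential law and with any given number of finite moments. Consequently, consistent scale-free exponentiality tests based on censored lots exist if and only if at least three failures per lot are recorded.
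\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent nonnegative random variables (rv's) with a common distribution function (df) $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. The experiment is stopped at the $r$-th failure, $2\le r\le n$, and the hypothesis $H_0$ says that $F(x)=1-e^{-\lambda x}$ for some unknown $\lambda>0$. A scale-invariant test of $H_0$ can use only the ratios of $X_{(1)},\dots,X_{(r)}$. Equivalently, it uses the ratios of the total times on test
$$
S_i=\sum_{j=1}^i(n-j+1)(X_{(j)}-X_{(j-1)}),\qquad X_{(0)}=0 .
$$
Every exponential df has the following property.

\medskip
\noindent$\cD(r,n)$: {\it $S_r>0$ a.s., and $(S_1/S_r,\dots,S_{r-1}/S_r)$ is distributed as the vector of order statistics of $r-1$ independent uniform rv's on $(0,1)$.}
\medskip

The simplest case $\cD(2,2)$ means that $X_1/X_2$ has the Fisher df $t/(1+t)$. Noughabi and Arghami \cite{NA} and then Nikitin and Volkova \cite{NV} built exponentiality tests on it. The tests of \cite{NV} have high local Bahadur efficiency. But, as pointed out there, they cannot be consistent against all alternatives, since $\cD(2,2)$ also holds for some non-exponential laws \cite{Mau}, \cite{Kot}. The authors of \cite{NV} suggest building other tests on the principle that a certain statistic has a prescribed distribution. This raises the question of how many ordered observations are needed before the prescribed distribution of their ratios becomes a true characterization.

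For complete samples, $r=n\ge3$, the property $\cD(r,n)$ does characterize the exponential law, see \cite{Kot}, \cite{SCS}, \cite{DME}. Dufour \cite{Duf} conjectured that the same is true under censoring. Leslie and van Eeden \cite{LE} proved this when $n-r\le n/3-1$. Xu and Yang \cite{XY} proved it for all $n\ge r\ge5$, see also \cite{RS}. They also covered $n\ge r\ge2$, $n\ge3$, under the additional assumption that $F$ is new better than used (NBU) or new worse than used (NWU). As far as we know, the censored cases $r=2,3,4$ have remained open since then.

The purpose of this paper is to give the complete answer.

\begin{theorem}\label{main}
Let $2\le r\le n$. The property $\cD(r,n)$ characterizes the exponential df's among all df's on $[0,\infty)$ if and only if $r\ge3$.
\end{theorem}

The positive part is proved in Section 2. It follows from Theorem \ref{three}, which applies to many laws besides the exponential one. We regard the distribution of two spacings as the Gram kernel of a curve in a Hilbert space and continue this curve analytically into the censored region. There a Fourier argument in the style of Kotlarski \cite{Kot} becomes available.

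The negative part is proved in Section 3. Rossberg's counterexample \cite{Ros} already shows that a single spacing need not determine the parent law; see \cite{CLX} for its role in econometrics. However, this example and those of \cite{Mau}, \cite{Kot} concern $n=2$, where the data give the modulus of a characteristic function and one may change its phase. For instance, one may replace $X_i$ by $1/X_i$. For $n\ge3$ there is no such symmetry, and we have to solve a nonlinear integral equation. We do so by attaching a power tail to the exponential law far from the origin and then cancelling its effect exactly.

In Section 4 we state the consequences for testing.

\section{Three order statistics}

\subsection{Reconstruction of a distribution from two spacings}

In this subsection the observations are real-valued. No assumptions are made on the unknown df $F$.

\begin{theorem}\label{three}
Let $F_0$ be a df which extends to a bounded holomorphic function in a strip $|{\rm Im}\,z|<a$, and whose characteristic function $\phi_0$ is nonzero almost everywhere. Let $n\ge3$. If the vector $(X_{(1)}-X_{(3)},\,X_{(2)}-X_{(3)})$ has the same distribution under a df $F$ as under $F_0$, then $F$ is a shift of $F_0$.
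\end{theorem}

\begin{proof}
{\it Step 1: an isometry.} Since $\P(X_{(1)}=X_{(3)})=0$, the df $F$ is continuous. Put $Y=\min(X_3,\dots,X_n)$, and let $\mu$ and $\mu_0$ be the laws of $Y$ under $F$ and $F_0$. If $s,t\le0$, then on the event $\{X_1\le s+Y,\ X_2\le t+Y\}$ the rv's $X_1,X_2$ are the two smallest observations and $Y=X_{(3)}$. By symmetry
\begin{multline*}
n(n-1)\int F(s+y)F(t+y)\,\mu(dy)=\P(X_{(1)}-X_{(3)}\le s,\ X_{(2)}-X_{(3)}\le t)\\
+\P(X_{(1)}-X_{(3)}\le t,\ X_{(2)}-X_{(3)}\le s).
\end{multline*}
Therefore
$$
\int F(s+y)F(t+y)\,\mu(dy)=\int F_0(s+y)F_0(t+y)\,\mu_0(dy),\qquad s,t\le0 .
$$
Let $\mathcal M$ be the closed span of the functions $F_0(t+\cdot)$, $t\le0$, in the complex space $L^2(\mu_0)$. By the last equality there is a linear isometry $\mathcal I:\mathcal M\to L^2(\mu)$ such that $\mathcal IF_0(t+\cdot)=F(t+\cdot)$ for $t\le0$.

{\it Step 2: analytic continuation.} The map $z\mapsto F_0(z+\cdot)\in L^2(\mu_0)$ is bounded and holomorphic in the strip. Its projection on $\mathcal M^\perp$ vanishes for $z\le0$, hence everywhere. Thus $v(z)=\mathcal IF_0(z+\cdot)$ is a bounded holomorphic map of the strip into $L^2(\mu)$.

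We choose a pointwise version of $v$, as is usual for processes with analytic covariance. At the points $t_k=ka/2$, $k\in\mathbb Z$, write $v(t)=\sum_jv_{kj}(t-t_k)^j$. Cauchy's inequalities give $\|v_{kj}\|\le Ca^{-j}$. Hence, outside one $\mu$-null set of values of $y$, the following statements hold:
\begin{enumerate}
\item[i)] all the series $\sum_jv_{kj}(y)(t-t_k)^j$ converge for $|t-t_k|<a/2$;
\item[ii)] neighboring series agree at the rational points of their common interval;
\item[iii)] their sums equal $F(t+y)$ at rational $t\le0$.
\end{enumerate}
For such $y$ the series define a real-analytic function $t\mapsto v(t,y)$ on $\R$, and by continuity it equals $F(t+y)$ for all $t\le0$. The functions $x\mapsto v(x-y,y)$ all coincide with $F$ near $-\infty$. So they are one and the same real-valued analytic function $G$. Consequently $v(t)=G(t+\cdot)$ and $v'(t)=G'(t+\cdot)$ for every real $t$. With $f_0=F_0'$ we have $v'(t)=\mathcal If_0(t+\cdot)$, whence
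\begin{equation}\label{gram}
\int G'(s+y)G'(t+y)\,\mu(dy)=\int f_0(s+y)f_0(t+y)\,\mu_0(dy),\qquad s,t\in\R .
\end{equation}

{\it Step 3: the Fourier transform.} Put $s=t$ in \eqref{gram} and integrate over $t$. Since $f_0$ is a bounded density, we get $\int (G')^2=\int f_0^2<\infty$. Both sides of \eqref{gram} are thus averages of translates of functions from $L^2(\R^2)$, and we may take their Fourier transforms. Let $\psi,\psi_0$ be the characteristic functions of $\mu,\mu_0$, and let $c=\widehat{G'}/\phi_0$, where $\widehat f(\xi)=\int e^{i\xi x}f(x)dx$. Then
\begin{equation}\label{four}
c(\xi)c(\eta)\psi(-\xi-\eta)=\psi_0(-\xi-\eta)\quad\mbox{for almost all }(\xi,\eta).
\end{equation}
On some interval $|u|<u_0$ the function $k(u)=\psi_0(-u)/\psi(-u)$ is continuous and has no zeros. So for almost every $\eta$ we have $c(\eta)\ne0$ and $c(\xi)=k(\xi+\eta)/c(\eta)$ for almost all $\xi$ with $|\xi+\eta|<u_0$. Hence $c$ has a continuous version, for which \eqref{four} holds everywhere.

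Taking $\eta=-\xi$ we find $c(\xi)c(-\xi)=1$. In particular $c(0)^2=1$, and $|c|=1$ because $c(-\xi)=\overline{c(\xi)}$. Next, for $|u|<u_0$ and all $\xi$,
$$
c(\xi+u)=k(u)c(\xi)=c(u)c(\xi)/c(0).
$$
Therefore $c(\xi)=c(0)e^{ib\xi}$ with a real $b$. Now \eqref{four} reads $e^{ibu}\psi(-u)=\psi_0(-u)$ for all $u$, so that $\mu$ is a shift of $\mu_0$. The tails of these laws are $(1-F)^{n-2}$ and $(1-F_0)^{n-2}$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{main} for $r\ge3$}

Let $F$ have the property $\cD(r,n)$. Then $S_1=nX_{(1)}>0$ a.s., so $F(0)=0$. Each $X_{(i)}/S_r$, $i\le r$, is a fixed linear combination of $S_1/S_r,\dots,S_i/S_r$. Hence $(X_{(1)}/X_{(3)},X_{(2)}/X_{(3)})$ has the same distribution as for an exponential sample. Apply Theorem \ref{three} to the rv's $\ln X_i$ and to $F_0(z)=1-\exp(-e^z)$. This function is bounded for $|{\rm Im}\,z|<\pi/2$, and $\phi_0(\xi)=\Gamma(1+i\xi)\ne0$. We conclude that $F$ is exponential. \qed

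\medskip

The normal, logistic, Cauchy and log-gamma laws also satisfy the conditions of Theorem \ref{three}, and these conditions are preserved by a change of scale. This gives further characterizations.

\begin{cor}
Let $n\ge3$. Each normal, logistic or Cauchy law is determined up to a shift by the distribution of $(X_{(2)}-X_{(1)},X_{(3)}-X_{(2)})$. Each gamma or Weibull law is determined up to scale, among the laws on $(0,\infty)$, by the distribution of $(X_{(1)}/X_{(3)},X_{(2)}/X_{(3)})$.
\end{cor}

\section{Two order statistics}

For $n=2$ the reciprocal of an exponential rv has the property $\cD(2,2)$. So the next result completes the proof of Theorem \ref{main}.

\begin{theorem}\label{two}
Let $n\ge3$ and $\nu>0$. For all sufficiently large $A$ there is a non-exponential df $F_A$ with a positive density on $(0,\infty)$ and a finite moment of order $\nu$ which has the property $\cD(2,n)$. As $A\to\infty$, these laws converge in total variation to the standard exponential law.
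\end{theorem}

Put $m=n-1\ge2$ and
$$
\vt=x\frac{d}{dx},\qquad [h,g](t)=\int_0^\infty h(ty)g(y)\frac{dy}{y}.
$$
Let $F$ be absolutely continuous, $H=1-F$ and $g=-\vt (H^m)$. Then $g(y)/y$ is the density of $\min(X_2,\dots,X_n)$, and
$$
\P(X_{(1)}\le tX_{(2)})=n\big(1-[H,g](t)\big),\qquad 0<t\le1.
$$
Since $S_1/S_2=nX_{(1)}/(X_{(1)}+mX_{(2)})$, the property $\cD(2,n)$ is equivalent to
\begin{equation}\label{eq}
[H,g](t)=\frac m{m+t},\qquad 0<t\le1 .
\end{equation}
The exponential solution is $e_0(x)=e^{-x}$, with $g_0(y)=mye^{-my}$.

Here is the plan of the construction. We replace $e_0$ beyond the point $A$ by a power tail of mass about $\eps=e^{-A}$. The error in \eqref{eq} is roughly of order $\eps^m$, and its main part can be removed by a perturbation $h$ of $e_0$ on $(0,A)$ of the same order. This keeps $H$ decreasing because $\eps^m\ll\eps$. The remaining error is roughly of order $\eps^{2m}$. The density now has a jump at $A$, and owing to this jump a relative change $u$ of the tail contributes a term $\eps^{m+1}Vu$ with an {\it invertible} operator $V$. Since $\eps^{2m}\ll\eps^{m+1}$, a small $u$ removes the remaining error.

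\subsection{Some function spaces}

Fix an integer $N\ge1$ such that $\sigma=N+\frac12>m\nu$, and put
$$
w(x)=x^\sigma(1+|\ln x|)^{-2},\qquad x>0 .
$$
Below $C$ denotes constants depending only on $m$ and $N$. We have
\begin{gather}
w(xy)\le x^\sigma(1+|\ln x|)^2w(y),\qquad x,y>0,\label{w1}\\
w(1/(xy))\le x^{-\sigma}w(1/y),\qquad x,y\ge1,\label{w2}\\
\int_0^\infty w(ty)w(1/y)\frac{dy}y\le Cw(t),\qquad t>0.\label{w3}
\end{gather}
The first two bounds are immediate. The third holds because one of the numbers $|\ln (ty)|$, $|\ln y|$ is at least $|\ln t|/2$, and $(1+|x|)^{-2}$ is integrable on $\R$.

\begin{nt}
We use four Banach spaces of complex-valued functions.
\begin{enumerate}
\item[i)] $\cH$ consists of the functions $h(x)=\sum_{k=1}^Np_kx^k+\rho(x)$, $\rho\in C^3(0,\infty)$, with finite norm $\sum|p_k|+\max_{0\le k\le3}\sup|\vt^k\rho|/w$. This decomposition is unique.
\item[ii)] $\cG$ consists of the measurable $g$ on $(0,\infty)$ with finite norm ${\rm ess\,sup}\,|g|/\omega$, where $\omega(y)=y$ for $y\le1$ and $\omega(y)=w(1/y)$ for $y\ge1$.
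\item[iii)] $\cU$ consists of the $u\in C^1[1,\infty)$ with finite norm $\max_{k=0,1}\sup|\vt^ku(y)|/w(1/y)$.
\item[iv)] $\cE$ consists of the $E\in C^3(0,1]$ with finite norm $\max_{0\le k\le3}\sup|\vt^kE|/w$.
\end{enumerate}
\end{nt}

For $h\in\cH$ and $0\le k\le3$ we have
\begin{equation}\label{hb}
|\vt^kh(x)|\le C\|h\|\,x\quad(x\le1),\qquad|\vt^kh(x)|\le C\|h\|\,w(x)\quad(x\ge1).
\end{equation}
The bracket $[\cdot,\cdot]$ is a bounded bilinear map $\cH\times\cG\to\cH$. For the polynomial part this follows from $\int_0^\infty y^{k-1}\omega(y)dy<\infty$, $0\le k\le N$. For the remainder it follows from $\vt^k[\rho,g]=[\vt^k\rho,g]$, the bound $\omega(y)\le Cw(1/y)$ and \eqref{w3}.

\subsection{The linearized equation}

For functions of at most polynomial growth put $Bh=[h,g_0]$. Then
\begin{equation}\label{pow}
(Bx^s)(t)=\Gamma(1+s)(t/m)^s,\qquad s\ge0 .
\end{equation}
Let
$$
J(x)=J_0(2\sqrt{mx})-1=\sum_{k\ge1}\frac{(-mx)^k}{(k!)^2},
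$$
where $J_0$ is the Bessel function. The function $J$ is bounded on $(0,\infty)$. The standard Bessel asymptotics give $\vt^kJ(x)=O(x^{5/4})$ as $x\to\infty$ for $k\le3$. As $\sigma\ge3/2$, we get $J\in\cH$. Termwise integration gives $BJ=e_0-1$, and by Fubini's theorem
\begin{equation}\label{hank}
[e_0,\delta]=B[J,\delta]\qquad\mbox{if }\ \delta\in\cG,\quad\int_0^\infty\delta(y)\frac{dy}y=0 .
\end{equation}
Define bounded operators $\Lambda:\cH\to\cG$ and $T:\cH\to\cH$ by
$$
\Lambda h=-\vt\big(m\,e_0^{m-1}h\big),\qquad Th=[J,\Lambda h].
$$
By \eqref{hank}, the linearization of the left side of \eqref{eq} at $e_0$ is $Bh+[e_0,\Lambda h]=B(I+T)h$.

\begin{lem}\label{bulk}
There are a bounded operator $R$ on $\cH$ and a bounded linear functional $\ell$, both real on real functions, such that
$$
(I+T)R\psi=\psi-\ell(\psi)\,x\qquad\mbox{for all }\psi\in\cH .
$$
\end{lem}

\begin{proof}
On polynomials $\Lambda$ has finite rank. For remainders $\rho$ from the unit ball, the functions $\Lambda\rho/\omega$ are bounded and equicontinuous on compact subsets of $(0,\infty)$. They tend to zero uniformly at $0$ and at $\infty$, since $\sigma>1$ and $m>1$. By the Arzel\`a--Ascoli theorem $\Lambda$ is compact. So $T$ is compact, and $I+T$ is a Fredholm operator of index zero.

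Let $\tilde h(z)=\int_0^\infty e^{-zx}h(x)dx$, ${\rm Re}\,z>0$. Integrating by parts in $[e_0,\Lambda h]$ we obtain
\begin{equation}\label{lap}
B(I+T)h\,(t)=\frac mt\,\tilde h\Big(\frac mt\Big)-mt\,\tilde h(m-1+t),\qquad t>0 .
\end{equation}
Suppose that $(I+T)h=0$ and $h\ne0$, and let $k\ge0$ be the order of vanishing of $\tilde h$ at $z=m$. The leading terms of \eqref{lap} as $t\to1$ give $(-m)^k=1$, so $k=0$. Thus the functional $h\mapsto\tilde h(m)$ is injective on the kernel of $I+T$. The kernel has dimension at most one, and the range is closed and has codimension at most one.

The right side of \eqref{lap} vanishes at $t=1$, while $(Bx)(1)=1/m$. So the function $x$ is not in the range and spans a complement of it. It remains to invert $I+T$ on a complement of its kernel. We do this in the space of real functions and then complexify.
\end{proof}

\subsection{Attaching the tail}

From now on $A$ is large and $\eps=e^{-A}$. We write $a\lesssim b$ if $a\le CA^Cb$. Let $\Omega$ be the set of pairs $(h,u)\in\cH\times\cU$ with
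$$
\|h\|<\eps^{m-1/4},\qquad\|u\|<\eps^{1/4}.
$$
All estimates below, including the terms $o(1)$ as $A\to\infty$, are uniform on $\Omega$. Since $m\ge2$, \eqref{hb} and \eqref{w1} give
\begin{equation}\label{hA}
|(\vt^kh)(Ax)|/\eps\lesssim\eps^{3/4}w(x),\qquad x\ge1,\quad 0\le k\le3 .
\end{equation}

Let $\pi$ be the probability measure with density $2(s-\sigma)$ on $[\sigma,\sigma+1]$, and put
$$
Q(x)=\int x^{-s}\,\pi(ds),\qquad q=-\vt Q,\qquad x\ge1 .
$$
Then $Q(1)=1$. The integral $\int_0^12se^{-sy}ds$ is comparable to $(1+y)^{-2}$ for $y\ge0$. Hence each of the functions $Q$, $q$, $-\vt q$ lies between two positive constant multiples of $w(1/x)$.

For $(h,u)\in\Omega$ define
$$
U(x)=\int_x^\infty u(y)\frac{dy}y,\qquad\beta=\Big(1+\frac{h(A)}\eps\Big)^m-U(1),\qquad K=Q^{1/m}\Big(\beta+\frac UQ\Big)^{1/m}.
$$
Here $\beta=1+o(1)$, and the functions $u/q$ and $\vt^k(U/Q)$, $k\le2$, are $O(\eps^{1/4})$. So the principal value of the root is well defined, and uniformly on $[1,\infty)$
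\begin{equation}\label{K}
\vt K=(1+o(1))\,\vt (Q^{1/m}),\qquad|K|+|\vt K|+|\vt^2K|\le C .
\end{equation}
Our candidate for the survival function is
\begin{equation}\label{H}
H(x)=\begin{cases}e^{-x}+h(x),&0<x\le A,\\ \eps K(x/A),&x\ge A.\end{cases}
\end{equation}
By the choice of $\beta$ it is continuous at $A$. Also $H(0+)=1$ and $H(\infty)=0$. For $g=-\vt (H^m)$ we therefore have
\begin{equation}\label{g}
\int_0^\infty g(y)\frac{dy}y=1,\qquad[H,g](1)=\frac m{m+1},\qquad g(y)=\eps^m(\beta q+u)(y/A)\quad(y>A).
\end{equation}

The function $H-e_0-h$ vanishes on $(0,A]$. At the point $Ax$, $x\ge1$, it equals $\eps D(x)$, where
$$
D(x)=K(x)-e^{-A(x-1)}-h(Ax)/\eps .
$$
Note that $D(1)=0$, $|D|\le Cw$ and $|\vt D|+|\vt^2D|\lesssim w$ on $[1,\infty)$. Introduce the operator
$$
Vv(t)=\int_1^\infty D(x)\,v(x/t)\frac{dx}x,\qquad v\in\cU,\quad0<t\le1,
$$
which depends on $(h,u)$ through $D$. The substitution $y=Ax/t$ and \eqref{g} give
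\begin{equation}\label{tail}
[H-e_0-h,\,g](t)=\eps^{m+1}\big(\beta\,Vq(t)+Vu(t)\big),\qquad0<t\le1 .
\end{equation}
This is the point where we use that \eqref{eq} is required only for $t\le1$.

\begin{lem}\label{inv}
For large $A$ and all $(h,u)\in\Omega$ the operator $V:\cU\to\cE$ is an isomorphism, and $\|V^{-1}\|\le C$.
\end{lem}

\begin{proof}
Differentiating under the integral sign, integrating by parts and using $D(1)=0$, we find
\begin{align*}
\vt Vv(t)&=\int_1^\infty\vt D(x)\,v(x/t)\frac{dx}x,\\
\vt^2Vv(t)&=\vt D(1)\,v(1/t)+\int_1^\infty\vt^2D(x)\,v(x/t)\frac{dx}x .
\end{align*}
The terms at infinity vanish because $w(x)w(t/x)\to0$. The last expression can be differentiated once more, the derivative falling on $v$. By \eqref{w3}, $V$ is a bounded operator from $\cU$ to $\cE$.

Define $L:\cE\to\cU$ by $LE(y)=(\vt E+A^{-1}\vt^2E)(1/y)$. Clearly $\|L\|\le2$. The operator $L$ is injective, since $\cE$ contains no nonzero linear combination of $1$ and $t^{-A}$. We have
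$$
LVv(y)=\frac{\vt D(1)}A\,v(y)+\int_1^\infty\kappa(x)v(xy)\frac{dx}x,\qquad\kappa=\vt D+A^{-1}\vt^2D .
$$
Here $\vt D(1)/A=1+o(1)$, and \eqref{w2} yields
$$
\|LV-I\|_{\cU\to\cU}\le o(1)+\int_1^\infty|\kappa(x)|\,x^{-\sigma}\frac{dx}x .
$$
We estimate the contributions of the three terms of $D$ to this integral. The term $-e^{-A(x-1)}$ adds $Axe^{-A(x-1)}(1+A^{-1}-x)$ to $\kappa$, and contributes at most $2/A$. The term $h(Ax)/\eps$ contributes $o(1)$ by \eqref{hA}, as $\int_1^\infty w(x)x^{-\sigma-1}dx=1$. By \eqref{K}, the term $K$ contributes at most $\gamma+o(1)$, where
$$
\gamma=\int_1^\infty x^{-\sigma}\,d\big(1-Q^{1/m}(x)\big).
$$
This number does not depend on $A$, and $\gamma<1$ because $1-Q^{1/m}$ is the df of a law on $(1,\infty)$.

Thus $LV$ is invertible for large $A$, with $\|(LV)^{-1}\|\le2/(1-\gamma)$. Since $L$ is injective, $V$ is invertible and $V^{-1}=(LV)^{-1}L$.
\end{proof}

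\begin{lem}\label{split}
For $(h,u)\in\Omega$ and $0<t\le1$ we have
\begin{equation}\label{dec}
[H,g](t)-\frac m{m+t}=B\big((I+T)h+\psi\big)(t)+\eps^{m+1}Vu(t)+E(t),
\end{equation}
where $\|\psi\|_{\cH}\lesssim\eps^m$ and $\|E\|_{\cE}\lesssim\eps^{2m-1/2}$. For fixed large $A$, the functions $\psi$, $E$ and the operator $V$ depend holomorphically on $(h,u)\in\Omega$, and they are real for real $(h,u)$.
\end{lem}

\begin{proof}
Put $\delta=g-g_0$. The left side of \eqref{dec} equals
\begin{equation}\label{terms}
Bh+[e_0,\delta]+[h,\delta]+[H-e_0-h,\,g].
\end{equation}
We treat the last three terms in turn.

a) Let $\delta_1=\delta-\Lambda h$. On $(0,A)$ we have
$$
\delta_1=-\vt\sum_{k=2}^m\binom mk e_0^{m-k}h^k,
$$
so that $|\delta_1|\lesssim\|h\|^2\omega$ by \eqref{hb}. On $(A,\infty)$ we have $|g|\lesssim\eps^m\omega$ by \eqref{g} and \eqref{w1}, and also $g_0\lesssim\eps^m\omega$ and $|\Lambda h|\lesssim\eps^{m-1}\|h\|\omega$. Hence
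$$
\|\delta_1\|_{\cG}\lesssim\eps^m,\qquad\|\delta\|_{\cG}\lesssim\eps^{m-1/4}.
$$
By \eqref{g} and \eqref{hank}, $[e_0,\delta]=B\big(Th+[J,\delta_1]\big)$.

b) The norm of $[h,\delta]$ in $\cH$ is $\lesssim\eps^{2m-1/2}$. By \eqref{pow} its polynomial part has the form $Bp$ with a unique polynomial $p\in\cH$. Thus on $(0,1]$
$$
[h,\delta]=Bp+\rho,\qquad\|p\|_{\cH}+\|\rho\|_{\cE}\lesssim\eps^{2m-1/2}.
$$

c) The last term of \eqref{terms} is given by \eqref{tail}. Let $\widehat D(s)=\int_1^\infty D(x)x^{-s-1}dx$. Then $|\widehat D(s)|\le C$ for $s\ge\sigma$, and $Vq(t)=\int s\,t^s\widehat D(s)\,\pi(ds)$. By \eqref{pow},
$$
\eps^{m+1}\beta\,Vq=B\phi,\qquad\mbox{where}\quad\phi(x)=\eps^{m+1}\beta\int\frac{(mx)^s}{\Gamma(s)}\,\widehat D(s)\,\pi(ds).
$$
For $k\le3$ the function $|\vt^k\phi(x)|$ is at most $C\eps^{m+1}w(x)$ if $x\le1$, and at most $C\eps^{m+1}x^{\sigma+1}$ if $x\ge1$. Fix a smooth real function $\chi$ equal to 1 on $(0,1]$ and to 0 on $[2,\infty)$. Put $\phi_1(x)=\chi(x/A)\phi(x)$ and $\phi_2=\phi-\phi_1$. Then $\|\phi_1\|_{\cH}\lesssim\eps^{m+1}$. As $\phi_2$ vanishes on $(0,A]$, for $t\le1$ and $k\le3$ we get
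$$
|\vt^kB\phi_2(t)|\le C\eps^{m+1}t^{\sigma+1}\int_A^\infty y^{\sigma+1}e^{-my}dy\lesssim\eps^{2m+1}w(t).
$$

Now \eqref{dec} and the required bounds hold with
$$
\psi=[J,\delta_1]+p+\phi_1,\qquad E=\rho+B\phi_2 .
$$

It remains to check the dependence on $(h,u)$. The quantities $\beta$, $\delta$, $\delta_1$, $p$, $\rho$ are continuous polynomial maps of $(h,u)$. The root $(\beta+U/Q)^{1/m}$ is the sum of the binomial series in the Banach algebra of $C^2$ functions on $[1,\infty)$ which are bounded together with two $\vt$-derivatives. Hence $D$ is a holomorphic map into the space of $C^2$ functions vanishing at 1, with the norm $\max_{k\le2}\sup|\vt^kD|/w$. Finally, $V$, $\phi_1/\beta$ and $B\phi_2/\beta$ are bounded linear functions of $D$ in this norm. All these operations preserve real functions.
\end{proof}

\subsection{Proof of Theorem \ref{two}}

Give $\cH\times\cU$ the norm $\max(\|h\|/\eps^{m-1/4},\ \|u\|/\eps^{1/4})$, so that $\Omega$ is its open unit ball. Consider the holomorphic map
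$$
\Psi(h,u)=\big(-R\psi,\ -\eps^{-m-1}V^{-1}E\big),\qquad(h,u)\in\Omega .
$$
By Lemmas \ref{bulk}--\ref{split} its components have norms $\lesssim\eps^m$ in $\cH$ and $\lesssim\eps^{m-3/2}\le\eps^{1/2}$ in $\cU$. So $\|\Psi\|\lesssim\eps^{1/4}$, and for large $A$ we have $\|\Psi\|\le1/4$ on $\Omega$. By Cauchy's inequality the derivative of $\Psi$ has norm at most $1/2$ on the closed ball of radius $1/2$. Thus $\Psi$ is a contraction of the set of real pairs in this ball into itself, and it has a real fixed point $(h,u)$.

At this point $(I+T)h+\psi=\ell(\psi)x$ and $\eps^{m+1}Vu+E=0$. Therefore \eqref{dec} becomes
$$
[H,g](t)-\frac m{m+t}=\frac{\ell(\psi)}m\,t,\qquad0<t\le1 .
$$
By \eqref{g} the left side vanishes at $t=1$. Hence $\ell(\psi)=0$, and $H$ satisfies \eqref{eq}.

Let us verify that $F_A=1-H$ is a df. On $(0,A)$ we have $|h'|\lesssim\eps^{m-1/4}\le\eps^{3/4}e^{-x}$ by \eqref{hb}. So $-H'(x)=e^{-x}(1+o(1))>0$ uniformly on this interval. On $(A,\infty)$ we have $-H'>0$ by \eqref{K}. Thus $F_A$ is a df with a positive density. Since also $H(A)\to0$, it converges in total variation to the standard exponential law.

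Finally, for fixed $A$ the function $H(x)$ is comparable to $x^{-\sigma/m}(\ln x)^{-2/m}$ as $x\to\infty$. Hence $F_A$ is not exponential, and its moment of order $\nu<\sigma/m$ is finite. \qed

\medskip

By the result of Xu and Yang quoted in the Introduction, the df's $F_A$ are neither NBU nor NWU. Thus for $r=2$ their additional assumption cannot be dropped for any $n$.

\section{Application to testing exponentiality}

Suppose that $M$ independent lots of $n$ items are put on test, and each lot is observed until its $r$-th failure. The lifetimes in the $k$-th lot have the continuous df $F(x/c_k)$, where the scales $c_k>0$ are unknown and may differ. We call a test of $H_0$ {\it scale-free} if it is invariant under separate changes of scale in the lots.

For $r\ge3$ compute in each lot the vector $\big(S_1/S_2,\ (S_2/S_3)^2\big)$. These vectors are independent and have a common df $C_F$ on the unit square, which does not depend on the scales. The equality $C_F(x,y)\equiv xy$ is another form of $\cD(3,n)$. Let $C_M$ be their empirical df, and consider the Kolmogorov type statistic
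$$
\Delta_M=\sup_{0\le x,y\le1}|C_M(x,y)-xy|,
$$
whose large values are critical. Its null distribution depends only on $M$.

\begin{cor}
Let $n\ge r$ be fixed.

{\rm a)} If $r\ge3$, the test based on $\Delta_M$ is consistent as $M\to\infty$ against every continuous non-exponential $F$. Moreover, $b(F)=\sup|C_F(x,y)-xy|>0$, and the $p$-value $p_M$ of the test satisfies
$$
\liminf_{M\to\infty}\big(-2M^{-1}\ln p_M\big)\ge4b^2(F)\quad\mbox{a.s.}
$$

{\rm b)} If $r=2$, there is a continuous non-exponential $F$ against which the power of every scale-free test equals its size, for every $M$.
\end{cor}

\begin{proof}
a) Theorem \ref{main} gives $b(F)>0$, and $\Delta_M\to b(F)$ a.s. by the Glivenko--Cantelli theorem. It remains to apply Kiefer's inequality \cite{Kie}: for each $\eta>0$ there is a constant $c_\eta$ such that under $H_0$ we have $\P(\Delta_M\ge a)\le c_\eta\exp(-(2-\eta)Ma^2)$ for all $M$ and $a>0$.

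b) A scale-free test depends on the data only through the $M$ ratios $X_{(1)}/X_{(2)}$. For a non-exponential $F$ with the property $\cD(2,n)$ they have the same joint law as under $H_0$.
\end{proof}

\section{Conclusion}

We have determined all pairs $(r,n)$ for which the ratios in a type II censored sample characterize the exponential law. The answer depends only on the number of observed failures. Three failures are always enough, and the same holds for the gamma, Weibull and, with spacings in place of ratios, normal laws. With two failures the inconsistency noted in \cite{NV} for $n=2$ persists for every sample size. Our counterexamples have power tails of arbitrarily high order. We do not know whether for $n\ge3$ there is one with all moments finite.

\end{document}
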